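# Global convergence of an asynchronous Newton team for generic polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A global convergence theorem is proved for asynchronous team algorithms, with no contraction or monotonicity hypothesis. It holds for an open set of full measure of square complex polynomial systems with prescribed degrees at least two, the single quadratic equation excepted. Each component is served by at most five Newton-type methods, completed by a convention where the Jacobian is singular. Each method, and the option of doing nothing, must be drawn with probability bounded below. Other updates are allowed if they magnify errors near solutions by a bounded factor. The iteration then converges almost surely, with R-order greater than one, from every starting point and under every schedule with bounded delays and update intervals, even one chosen by an adversary who knows the past. No finite set of relaxation factors independent of the degree has this property.

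*AMS classification:* 65Y05; 65H10; 37F10

*Keywords:* Asynchronous iterations; Team algorithms; Newton's method; Global convergence

## 1. Introduction

Since the work of Chazan and Miranker [5], Baudet [2] and El Tarazi [6], convergence proofs for asynchronous iterations have rested mainly on contraction, monotonicity or descent; see [4, 7]. Team algorithms [1, 16] were introduced with a wider aim: methods that fail separately might succeed together. Su, Bhaya and Kaszkurewicz [14] placed teams in a general asynchronous model. Their Theorem 3 admits members that do not contract, but each weighted update must still contract towards one given solution. It therefore cannot describe the global behaviour of a team on a problem with several solutions.

For polynomial equations, the limits of single methods are known. McMullen [10] proved that in degree at least four, no one-variable iteration rational in the point and the coefficients converges for an open dense set of polynomials and starting points. Shub and Smale [13] obtained generally convergent methods, also for systems, by admitting complex conjugation. The closest earlier result is due to Sumi [15]. For one equation, he showed that Newton's method converges almost surely if its relaxation factors are drawn independently from a suitable continuous distribution. These results do not allow delays or separately updated components.

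This paper gives a team of four relaxed Newton methods per component, or five Newton-type methods if the degrees differ, that solves a generic polynomial system from every starting point. The members are drawn at random, and the schedule is arbitrary subject to bounded delays and update intervals. No line search or comparison of residuals is used. The main step is deterministic: a bounded number of single-component updates can steer any point of $\mathbb C^N$ to a given neighbourhood of the solutions.

Three earlier ideas enter the proof. Using local coin tosses against an adversarial scheduler goes back to Ben-Or [3]. The nearly linear behaviour of Newton's map at infinity was exploited by Hubbard, Schleicher and Sutherland [8]. Combining repeated visits with a positive chance of capture is standard for randomized methods; see, for example, [9].

## 2. An asynchronous Newton team model

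Fix $N\ge1$ and $d_1,\dots,d_N\ge2$, and put $d=\max_n d_n$. The case $N=1$, $d=2$ is excluded throughout. Let $\mathcal P$ be the space of polynomial maps $F:\mathbb C^N\to\mathbb C^N$ with $\deg F_n\le d_n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $e_n$ for the unit vectors and $J=F'$.

A point $x$ is *regular* if $J(x)$ is invertible, and *singular* otherwise. At regular points let

$$v(x)=J(x)^{-1}F(x),\qquad w(x)=J(x)^{-1}\operatorname{diag}(d_1,\dots,d_N)F(x). \tag{1}$$

At singular points we replace the undefined step by a long one, setting $v(x)=w(x)=(1+|x|^2)(1,\dots,1)^{\mathrm T}$.

Component $n$ is updated by the $n$th group of processors. The *core methods* of this group are

$$z\mapsto z_n-v_n(z),\qquad z\mapsto z_n-h\,w_n(z),\quad h\in H=\{1,\ 1/d,\ -1/d,\ i/d\}. \tag{2}$$

When all degrees equal $d$, these are, at regular points, the four relaxed Newton methods

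$$z_n-\omega\,v_n(z),\qquad \omega\in\{1,\,-1,\,i,\,d\}.$$

Let $B\ge1$ and set $x^l=x^0$ for $l<0$. At step $k$, a scheduler that knows the whole past chooses a set $S_k$ of groups. For each $n\in S_k$ it also chooses a vector $z^{n,k}$ that is a *combination* of $x^{k-B+1},\dots,x^k$ in the sense of [14]: each component is a convex combination of the corresponding components of these iterates. Each group in $S_k$ then draws an action, and

$$x_n^{k+1}=\begin{cases}x_n^k&\text{if } n\notin S_k\text{ or group } n \text{ holds},\\ G(z^{n,k})&\text{if group } n\text{ draws its core method } G,\\ \text{any value allowed by (A3)}&\text{if group } n\text{ draws a free update.}\end{cases} \tag{3}$$

We assume the following.

- **(A1)** Every $n$ belongs to at least one of any $B$ consecutive sets $S_k$.
- **(A2)** Given the past and the scheduler's current choices, the groups draw independently. Holding and each core method have probability at least $\varepsilon>0$.
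- **(A3)** There are $K,r>0$ with the following property. If the last $B$ iterates are within maximum-norm distance $E\le r$ of a zero $x^*$ of $F$, a free update satisfies $|x_n^{k+1}-x_n^*|\le KE$.

Free updates represent all other members of the team and all weighted mixtures, such as those of [14, Eq. (2)]. The constant $K$ may be large, and away from the zeros free updates are unrestricted.

A *move* replaces one component $x_n$ of a point $x$ by $G(x)$, where $G$ is a core method of group $n$. Moves are continuous at regular points. The move with $h=1$ is called a *reset*. A *Newton sweep* applies the moves $x_n\leftarrow x_n-v_n(x)$ for $n=1,\dots,N$ in turn.

## 3. Convergence results

**Theorem 1.** *There is an open set $\mathcal G\subset\mathcal P$ of full Lebesgue measure with the following property. Let $F\in\mathcal G$ and let (A1)–(A3) hold. Then for every $x^0\in\mathbb C^N$, iteration (3) converges almost surely to a zero of $F$. More precisely, for all $k$,*

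$$\Pr\Big\{\text{for some zero } x^*,\ \ \|x^l-x^*\|\le \exp(-\theta^{\,l})\ \text{ for all } l\ge k\Big\}\ \ge\ 1-C\gamma^k, \tag{4}$$

*where $C$, $\theta>1$ and $0<\gamma<1$ depend only on $F,B,\varepsilon,K,r$.*

In particular, the constants depend on neither the starting point nor the scheduler. We separate the probabilistic and geometric parts of the proof.

**Definition.** A system $F$ is **steerable** if it has finitely many zeros, all regular, and for every open set $U$ containing the zeros there is $L$ such that every point of $\mathbb C^N$ can be taken into $U$ by at most $L$ moves.

**Theorem 2.** *If $F$ is steerable and (A1)–(A3) hold, then (4) holds.*

**Theorem 3.** *The steerable systems contain an open subset of $\mathcal P$ of full measure.*

Theorem 1 follows from these two statements.

**Proof of Theorem 2.** Any prescribed move can be realized in $3B$ steps. Let all active groups hold, except that the group concerned uses the prescribed method at its first activation among the middle $B$ steps. This activation exists by (A1). When it occurs, the last $B$ iterates coincide, so the group reads the current point. After the $3B$ steps, the last $B$ iterates all equal the result of the move. By (A2) this event has conditional probability at least $\varepsilon^{3BN}$, whatever the scheduler does.

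Enlarge $K\ge 1$ and then shrink $r$ so that $Kr\le1$, the closed $r$-balls about the zeros are disjoint, the bound in (A3) holds for all actions, and

$$\|z-v(z)-x^*\|\le K\|z-x^*\|^2\quad\text{for }\|z-x^*\|\le r.$$

Put

$$E_k=\min_{F(x^*)=0}\ \max_{0\le l<B}\|x^{k-l}-x^*\|,\qquad u_k=-\log(KE_k),\qquad V_k=\frac{u_*}{\max(u_k,u_*)}\in[0,1].$$

To specify $u_*$, let $T_1=3BN$, $p_1=\varepsilon^{NT_1}$ and $a=T_1\log K$. Choose $u_*>a$ so large that $u_k>u_*$ implies $K^{T_1}E_k\le r$ and $(1-p_1)u_k/(u_k-a)\le1-3p_1/4$.

Suppose $V_k<1$. For the next $T_1$ steps the iterates stay in one $r$-ball, and $u_{k+T_1}\ge u_k-a$. With conditional probability at least $p_1$, these steps realize a Newton sweep. In that case $E_{k+T_1}\le KE_k^2$, that is, $u_{k+T_1}\ge2u_k$. Hence

$$\mathbb E[V_{k+T_1}\mid\text{past}]\le(1-p_1/4)V_k. \tag{5}$$

Suppose $V_k=1$. Let $L$ correspond to the set $U$ of points with $K\|x-x^*\|<e^{-2u_*}$ for some zero $x^*$, and let $T_2=3B(L+1)$. With conditional probability at least $p_2=\varepsilon^{NT_2}$, the next $T_2$ steps steer $x^k$ into $U$ and then hold. This gives $V_{k+T_2}\le1/2$, so

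$$\mathbb E[V_{k+T_2}\mid\text{past}]\le(1-p_2/2)V_k.$$

Set $k_0=0$, and let $k_{m+1}$ be $k_m+T_1$ or $k_m+T_2$ according as $V_{k_m}<1$ or $V_{k_m}=1$. Then $\mathbb E V_{k_m}\le\alpha^m$ for a constant $0<\alpha<1$. By Markov's inequality, outside an event of probability $O(\alpha^{m_0/2})$ we have $V_{k_m}<\alpha^{m/2}$ for all $m\ge m_0$. The iterates then remain in the ball about a single zero $x^*$, and

$$\|x^l-x^*\|\le K^{T_1}\exp(-u_*\alpha^{-m/2})\quad\text{for } k_m\le l\le k_{m+1},\ m\ge m_0.$$

With $T=\max(T_1,T_2)$ we have $k_m\le mT$. Taking $m_0=\lfloor k/T\rfloor$ and $1<\theta<\alpha^{-1/(2T)}$ gives (4) for large $k$. Increasing $C$ covers the remaining $k$. □

The proof of Theorem 3 uses five lemmas. Lemmas 4–6 show that, for generic $F$, every point can be brought near a zero or near one of $N$ explicit points. Lemmas 7 and 8 show that a zero can be approached from those points.

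**Lemma 4.** *Let $U$ be an open set containing the zeros of $F$, and let $R>0$. There is $L$ such that every point can be taken into $U\cup\{|x|\ge R\}$ by at most $L$ moves.*

**Proof.** On $\{|x|\le R\}\setminus U$, the function $|F|$ has a positive lower bound and $J$ is bounded. Thus $\|w\|\ge c>0$ there, at singular points as well. Choose $n$ with $|w_n(x)|\ge c$. By the parallelogram law, one of the two moves $x\mapsto x\pm w_n(x)e_n/d$ increases $|x|^2$ by at least $c^2/d^2$. □

Let $P_n$ and $Q_n$ be the homogeneous parts of $F_n$ of degrees $d_n$ and $d_n-1$, and let $\delta(\xi)=\det P'(\xi)$. We need two conditions on $P$.

- **(C1)** There is no $(\xi,\eta)\ne(0,0)$ such that $P'(\xi)(\eta-\xi)=0$ and $\delta(\xi\pm\eta_ne_n/d)=0$ for every $n$ and both signs.
- **(C2)** If $I\subset\{1,\dots,N\}$ has at least two elements and $\xi\neq0$ is supported in $I$, then $\delta(\xi-\xi_ne_n)\ne0$ for some $n\in I$.

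Taking $(\xi,\eta)=(0,e_j)$ in (C1) shows that $\delta(e_j)\ne0$. Taking $\eta=0$ and using Euler's identity shows that $P$ vanishes only at $0$. By Bézout's theorem, (C1) therefore implies that the zero set of $F$ is finite and nonempty.

**Lemma 5.** *Conditions (C1) and (C2) hold exactly on the complement of a proper algebraic subset of $\mathcal P$.*

**Proof.** Failure means that one of finitely many homogeneous systems has a nonzero solution. This is an algebraic condition on $P$, because projection along a projective space is Zariski closed [12]. It remains to give one example.

Let $\sigma(x)=\sum_n x_n$, $\ell_k(x)=\sigma(x)+\kappa x_k$ and $P_k=\ell_k^{d_k}$, with $\kappa>0$ small. The forms $\ell_k$ are independent, and $\delta$ is a nonzero multiple of $\prod_k\ell_k^{d_k-1}$.

The equation $P'(\xi)(\eta-\xi)=0$ says that $\ell_k(\xi)\in\{0,\ell_k(\eta)\}$ for every $k$. If $\eta=0$, then $\xi=0$. Otherwise scale the pair so that $\eta_n=\|\eta\|=d$ for some $n$, and choose a sign with $|\sigma(\eta)\pm1|\ge1$. Each $\ell_k(\xi\pm e_n)$ is within $(d+1)\kappa$ of $\pm1$ or of $\sigma(\eta)\pm1$. It is nonzero if $(d+1)\kappa<1$, which proves (C1).

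If (C2) failed for some $I$ along a sequence $\kappa\to0$, a limiting unit vector supported in $I$ would satisfy $\sigma(\xi)=\xi_n$ for all $n\in I$. Summing gives $(|I|-1)\sigma(\xi)=0$, hence $\xi=0$, a contradiction. □

At regular points, Euler's identity gives

$$J(x)\,(w(x)-x)=Q(x)+\cdots, \tag{6}$$

where the omitted terms in row $k$ have degree at most $d_k-2$. Suppose $\rho\to\infty$ and $x/\rho\to\xi$ with $\delta(\xi)\ne0$. Dividing row $k$ by $\rho^{d_k-1}$ shows that $x$ is eventually regular and

$$x-w(x)\to-P'(\xi)^{-1}Q(\xi). \tag{7}$$

Assume (C1) and put $c^j=-P'(e_j)^{-1}Q(e_j)$. Divide row $k$ by $x_j^{d_k-1}$ instead. For each $M$ we obtain an $R(M)$ such that all points with $|x_j|\ge R(M)$ and $|x_n|\le M$ for $n\ne j$ are regular and satisfy, uniformly,

$$x-w(x)=c^j+O(1/|x_j|). \tag{8}$$

We now define the *landing points* $a^1,\dots,a^N$. If $d\ge3$, set $a^j=c^j$. If $d=2$, the point $c^j$ is always singular and a correction is needed. For each $j$ fix an index $n\ne j$, and set

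$$q=-2P'(e_j)^{-1}F(c^j),\qquad W=J(c^j)+P'(e_j)(q+q_je_j)e_j^{\mathrm T},$$

$$a^j=c^j-2\big(W^{-1}F(c^j)\big)_n\,e_n, \tag{9}$$

provided that $W$ is invertible. In both cases $a^j$ is rational in the coefficients of $F$.

**Lemma 6.** *Assume (C1) and (C2), and that the landing points are defined. Let $U_j$ be a neighbourhood of $a^j$. There is $R$ such that every $x$ with $|x|\ge R$ can be taken into $\bigcup_jU_j$ by at most $3N+1$ moves.*

**Proof.** Consider any sequence of points $x$ tending to infinity. It suffices to find a subsequence and at most $3N+1$ moves after which it converges to some $a^j$. We suppress the sequence index.

*Step 1.* Put $\rho=|x|+|w(x)|$ and pass to a subsequence with $(x,w(x))/\rho\to(\xi,\eta)\ne(0,0)$. We may assume that the points are all regular or all singular. In the first case, dividing row $k$ of (6) by $\rho^{d_k}$ gives $P'(\xi)(\eta-\xi)=0$. In the second case $\xi=0$, so the same equation holds. By (C1), one move with $h=\pm1/d$ produces a sequence with $x/\rho\to\xi'$ and $\delta(\xi')\neq0$.

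*Step 2.* Suppose $x/\rho\to\xi$, $\delta(\xi)\ne0$, and the components outside a set $I$ are bounded. After Step 1 this holds with $I=\{1,\dots,N\}$. If $|I|\ge2$, choose $n$ by (C2) and reset component $n$. By (7) it becomes bounded, so the same situation holds for $\xi-\xi_ne_n$ and $I\setminus\{n\}$. After $N-1$ resets, one component $x_j=t$ tends to infinity and the others are bounded.

*Step 3, $d\ge3$.* Reset every component other than $j$, and then component $j$. By (8) the result tends to $c^j$.

*Step 3, $d=2$.* All remaining moves will be made at regular points, where they commute with translations. We may therefore assume $c^j=0$. Write $F(x)=P(x)+Qx+b$ and $A=P'(e_j)$. Then $Qe_j=0$, and (6) becomes

$$x-w(x)=-J(x)^{-1}(Qx+2b). \tag{10}$$

If the components other than $x_j$ are $O(1/|x_j|)$, the right side is $q/x_j+O(|x_j|^{-2})$.

Reset all components other than $j$ in two passes. The first makes them $O(1/|t|)$, by (8). The second gives $x_m=q_m/t+O(|t|^{-2})$ for $m\ne j$. Next use $h=1/2$ in component $j$, obtaining $x_j=t/2+O(1/|t|)$, and then reset that component. The point is now

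$$x=(q+q_je_j)/t+O(|t|^{-2}).$$

Column $j$ of $J(x)$ is $P'(x)e_j=Ax$. After this column is multiplied by $t$, the matrix $J(x)$ tends to $W$. Thus $x$ is eventually regular, and (10) gives $x_n-w_n(x)\to-2(W^{-1}b)_n$. A final reset of component $n$ yields the limit $a^j$. □

Let $\Lambda$ be the multiplicative semigroup generated by $1-1/d$, $1+1/d$ and $1-i/d$. It is dense in $\mathbb C$. Indeed, the logarithms of the first two generators have opposite signs, and their ratio is irrational because $d$ is coprime to $d^2-1$. Their products are thus dense in $(0,\infty)$. The third generator has argument incommensurable with $\pi$, since $(d-i)/(d+i)$ is not among the roots of unity $\pm1,\pm i$ of $\mathbb Q(i)$.

**Lemma 7.** *Let $g$ be a rational function with $g(t)=t+O(1)$ at infinity, and let $Z\subset\mathbb C$ be a finite set containing its finite poles. Let $X\subset\mathbb C$ be closed and unbounded. If the three maps $f_h(t)=t-hg(t)$, $h\in H\setminus\{1\}$, send $X\setminus Z$ into $X$, then $X=\mathbb C$.*

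**Proof.** Put $f=f_{1/d}$ and $\lambda=1-1/d$. Infinity is a fixed point of $f$ with multiplier $1/\lambda>1$. By Koenigs' linearization theorem [11, Theorem 8.2], there is a function $\psi$, univalent near infinity, with

$$\psi(s)=s+O(1),\qquad\psi(\lambda s)=f(\psi(s)).$$

The functional equation extends $\psi$ meromorphically to $\mathbb C\setminus\{0\}$. Choose $R$ so that $\psi(s)\notin Z\cup\{\infty\}$ for $|s|>R$.

Take $t_m\in X$ with $t_m\to\infty$. After passing to a subsequence, there are integers $k_m\to\infty$ with $\lambda^{k_m}t_m\to s_*\ne0$. Fix $\mu\in\Lambda$ with $|\mu s_*|>R$. For large $m$, a fixed composition of the $f_h$ corresponding to $\mu$ avoids $Z$. It takes $t_m$ to a point $\psi(s_m)\in X$ with $s_m=\mu t_m+O(1)$.

The next $k_m$ applications of $f$ also avoid $Z$, because $|\lambda^ks_m|>R$ for $k\le k_m$. Hence $\psi(\lambda^{k_m}s_m)\in X$, and in the limit $\psi(\mu s_*)\in X$. Density of $\Lambda$ gives $\psi(s)\in X$ whenever $|s|>R$.

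The functional equation now gives $\psi(s)\in X$ for all $s\neq 0$ outside the countable set $\bigcup_{k\ge0}\lambda^k\psi^{-1}(Z\cup\{\infty\})$. Finally, $\psi(1/s)$ is a nonconstant meromorphic function on $\mathbb C$, so its image is dense by Liouville's theorem. As $X$ is closed, $X=\mathbb C$. □

The next lemma depends on the fact that components are updated separately.

**Lemma 8.** *Assume (C1) and (C2). Assume also that, for all $j$ and $n\ne j$, the rational function $w_n$ does not vanish identically on the line $c^j+\mathbb Ce_j$. Then the set of points reachable by moves from any given point has a zero of $F$ in its closure.*

**Proof.** Let $X$ be this closure. Moves take regular points of $X$ into $X$. Suppose that $X$ contains no zero. Lemma 4, with $U=\mathbb C^N\setminus X$, shows that the reachable set is unbounded. Steps 1 and 2 of Lemma 6 use only (C1) and (C2). They give reachable points with one component, say the $j$th, tending to infinity and the others bounded.

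Write points as $(t,y)$, with $t=x_j$ and $y\in\mathbb C^{N-1}$. Let $Y$ be the closed set of those $y$ for which $\mathbb C\times\{y\}\subset X$. After enlarging $R(M)$, we claim that

$$(t,y)\in X,\quad\|y\|\le M,\quad|t|\ge R(M)\quad\Longrightarrow\quad y\in Y. \tag{11}$$

By (8), repeated moves with $h=-1/d$ in component $j$ drive $t$ to infinity. The line has finitely many singular points, and on it $w_j=t+O(1)$. Lemma 7 proves (11). In particular $Y$ is nonempty, and if $N=1$ we already have $X=\mathbb C$.

Let $N\ge2$, and let $c$ be $c^j$ without its $j$th component. For $y\in Y$, apply a move in a component $n\ne j$ to $(t,y)$ and let $t\to\infty$. By (8), (11) and closedness, $Y$ is invariant under

$$y_n\mapsto c_n+(1-h)(y_n-c_n),\qquad h\in H. \tag{12}$$

Take $M=\|c\|+2$. By the hypothesis and (8), we can fix $t_0$ with $|t_0|\ge R(M)$ and $0<|w_n(t_0,c)|<1$ for all $n\ne j$. These inequalities persist at $(t_0,y)$ for $y$ near $c$.

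Suppose $y\in Y$ has $y_n=c_n$. Using (12) with $h=1/d$, bring $y$ near $c$. This keeps the nonzero components of $y-c$ nonzero. Now reset component $n$ at $(t_0,y)$. By (11) the result gives a point of $Y$ with $y_n\ne c_n$ and the other components unchanged. Repeating this, we find $y\in Y$ with $y_n\ne c_n$ for every $n\ne j$.

By (12) and density of $\Lambda$, we get $Y=\mathbb C^{N-1}$. So $X=\mathbb C^N$ in all cases. This is a contradiction, since $F$ has a zero. □

**Proof of Theorem 3.** Let $\mathcal G$ consist of the systems satisfying (C1), (C2) and the following two conditions.

- **(C3)** All zeros are regular, and the landing points are defined.
- **(C4)** From each $a^j$, some finite sequence of moves followed by repeated Newton sweeps converges to a zero, passing through regular points only.

*Every $F\in\mathcal G$ is steerable.* Given $U$, condition (C4) and continuity provide a neighbourhood $U_j$ of $a^j$ that a fixed sequence of moves takes into $U$. Choose $R$ by Lemma 6 and apply Lemma 4.

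*The set $\mathcal G$ is open.* Conditions (C1) and (C2) are open by Lemma 5. Under (C1), the zeros of nearby systems are uniformly bounded, so (C3) is open as well. The quadratic estimate for Newton sweeps holds uniformly for nearby systems, on balls of a fixed radius about their zeros. Entering such a ball from $a^j$ by finitely many moves at regular points is an open condition. Hence (C4) is open.

*The set $\mathcal G$ has full measure.* For each $j$ we first exhibit a system for which the formula for $a^j$ is defined and gives a regular zero.

If $d\ge3$, take $P$ with $\delta(e_j)\ne0$ and set $F(x)=P(x)+\Pi x$. Here $\Pi$ is a permutation matrix that places $x_j$ in an equation of degree $d$. Then $Q(e_j)=0$, so $a^j=0$, a regular zero.

If $d=2$, take $n$ as in (9) and set

$$F_j=\tfrac12x_j^2+2x_n^2-\tfrac12,\qquad F_n=x_jx_n+x_n-\tfrac12,\qquad F_m=x_jx_m+x_m\quad(m\ne j,n).$$

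Here $P'(e_j)$ is the identity, $c^j=0$ and $q=e_j+e_n$. Formula (9) gives $a^j=e_n/2$, a regular zero.

Now fix a finite sequence of moves starting at $a^j$, computed from the rational formulas (1). The Jacobian determinants at the successive points are rational functions of the coefficients of $F$. They are defined and nonzero at the example, where every move fixes $a^j$. There are only countably many sequences. Hence, for almost every $F$, the landing points are defined and all points reachable from them are regular.

Next choose a system with $\delta(e_j)\ne0$, and $t_0$ such that $c^j+t_0e_j$ is regular. Changing the constant terms alters neither $J$ nor $c^j$, and gives $w(c^j+t_0e_j)$ any desired value. Thus $F\mapsto w_n(c^j+t_0e_j)$ is a nonzero rational function, and the last hypothesis of Lemma 8 holds for almost every $F$.

By the theorems of Sard and Fubini, almost every $F$ has only regular zeros. Together with Lemmas 5 and 8, this shows that for almost every $F$, each $a^j$ can be taken through regular points arbitrarily close to a regular zero. Condition (C4) follows. □

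## 4. An example: Newton–Raphson with steepest descent

The team of Talukdar et al. [16], recalled in [14, Eq. (24)], combines the Newton–Raphson and steepest descent directions. For a system with equal degrees $d$, a componentwise asynchronous form is

$$x_n^{k+1}=x_n^k-\omega_{n,k}\,v_n(z^{n,k})-\tau_{n,k}\big[J(z^{n,k})^{\mathrm H}F(z^{n,k})\big]_n,\qquad n\in S_k, \tag{13}$$

where $\mathrm H$ denotes the conjugate transpose and each group knows its own current component.

Both directions are $O(\|z-x^*\|)$ near a regular zero, so (A3) holds for any uniformly bounded stepsizes. Suppose that (A1) holds and that, as in (A2), each of the pairs

$$(\omega,\tau)=(0,0),\quad(1,0),\quad(-1,0),\quad(i,0),\quad(d,0)$$

is drawn with probability at least $\varepsilon$. Then (13) converges almost surely from every starting point, for every $F\in\mathcal G$. On all other occasions the stepsizes may follow any bounded rule.

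For a concrete case take $F(x)=x^3-2x+2$. Newton's method has the attracting cycle $0\mapsto1\mapsto0$. Steepest descent with a small fixed step, started at $0$, tends to $\sqrt{2/3}$, which is not a zero.

Conditions (C1)–(C3) are immediate for this polynomial, and the landing point is $0$. The factors $\omega=-1$ and $\omega=1$ give $0\mapsto-1\mapsto-4$. From $-4$, Newton's method increases monotonically to the real zero, since $F$ is increasing and concave to the left of that zero. Hence (C4) holds, and the team converges almost surely from every starting point.

## 5. Discussion of the convergence conditions

Conditions (8), (10) and (12)–(13) of [14] make every update contract towards one solution. A system in $\mathcal G$ has $d_1\cdots d_N$ zeros, all fixed by every method of the team, so these conditions cannot hold globally. The core also contains methods that repel from every zero: for equal degrees, $\omega=-1$ doubles the error in its component, to first order.

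One might hope to use a fixed set of relaxation factors, preferably all satisfying the local contraction condition $|1-\omega|<1$. This is impossible.

**Proposition 9.** *Let $\Omega$ be a nonempty finite set of nonzero complex numbers, and replace the core by the methods $z_n-\omega v_n(z)$, $\omega\in\Omega$. For every $N$ and all sufficiently large $d$, the conclusion of Theorem 1 fails on a nonempty open set of systems of degrees $(d,\dots,d)$.*

*If $0\notin\operatorname{conv}\Omega$, in particular if $|1-\omega|<1$ for all $\omega\in\Omega$, these systems can be chosen to have an open set of starting points from which no sequence of moves converges to a zero.*

**Proof.** Suppose first that $0\notin\operatorname{conv}\Omega$. By separation there is $\zeta\ne0$ with $\kappa=\max_\omega|1-\omega\zeta|<1$. Fix $0<\eta<(1-\kappa)/4$. Let $\mathcal T$ be the set of $t\in\mathbb C$ such that every $\omega t$ is within $\eta$ of a Gaussian integer.

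The image of the homomorphism $t\mapsto(\omega t\bmod\mathbb Z[i])_{\omega\in\Omega}$ is totally bounded, so finitely many translates of $\mathcal T$ cover $\mathbb C$. For each $g\in\mathbb Z[i]$ we can therefore choose $t_g\in\mathcal T$ with $|t_g|\ge|\zeta|$ and $|t_g-\zeta g|$ bounded independently of $g$. Then $g-\omega t_g$ is within $\eta$ of a Gaussian integer $g'$ with $|g'|\le\kappa|g|+C_0$, for a constant $C_0$.

Fix $R\ge C_0/(1-\kappa)$. On the disjoint discs $|x-g|\le1/3$ with $|g|\le R$, choose a branch of

$$p_0(x)=\big(t_g+\zeta(x-g)\big)^{1/\zeta}.$$

Neither $p_0$ nor $p_0'$ vanishes there, and

$$x-\omega\,p_0(x)/p_0'(x)=g-\omega t_g+(1-\omega\zeta)(x-g).$$

Let $D$ be the union of the concentric closed discs of radius $1/4$. Since $\eta+\kappa/4<1/4$, all these maps send $D$ into its interior. By Runge's theorem, $p_0$ is a uniform limit of polynomials on the larger discs. Hence some polynomial $p$ has the same properties on $D$.

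Take $F=(p(x_1),\dots,p(x_N))$ and $d\ge\max(3,\deg p)$. For all systems near $F$ in $\mathcal P$, the set $D^N$ contains no zero, and every core method maps $D^N$ into $D$. Thus neither moves nor undelayed simultaneous core updates can leave $D^N$.

Suppose next that $0\in\operatorname{conv}\Omega$. Some $\omega_0\in\Omega$ has $\operatorname{Re}\omega_0\le0$, so $|1-\omega_0/d|>1$. Take $d>\max_\omega|\omega|$ and any $F$ with $\delta(e_1)\ne0$. By (7), $v(x)=x/d+O(1)$ on a set

$$\Gamma=\{x:\ |x_1|\ge R,\ \ |x_n|\le\eta|x_1|\text{ for } n\ne1\},$$

with $\eta$ small and $R$ large. Take $B=1$ and allow no free updates. Let group 1 draw $\omega_0$, and let the other groups hold, with fixed probabilities close to one.

While the iterates remain in $\Gamma$, the quantity $\log|x_1|$ is bounded below by a random walk with positive drift. Each $\log(1+|x_n|)$, $n\ne1$, is bounded above by a random walk with smaller drift. By the strong law of large numbers, an iteration started far enough along the first axis stays in $\Gamma$ and tends to infinity with positive probability. □

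**Remark.** Theorem 1 does not extend to all systems with regular zeros. Take $F(x)=x^d-1$ with $d\ge3$, $B=1$ and no free updates. The landing point $0$ is singular, and a reset is the map $x\mapsto x^{1-d}$. When $u=|\log|x||$ is large, a reset at least doubles $u$, and any other action lowers it by at most a constant. The calculation in (5) and the maximal inequality for supermartingales show that a large $u$ remains large forever with positive probability. All zeros have $u=0$, so convergence fails on that event.

Theorem 1 makes no claim of efficiency. Each core update requires a linear solve with the full Jacobian, and the proof gives no useful bound on the constants in (4). It also uses the bounds on delays and update intervals, so the totally asynchronous case is not covered.
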